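\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Tight Bounds on the Price of Anarchy in Networks with\\
Heterogeneous $\theta$-Complete Polynomial Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kapoor and Shin studied selfish routing of $k\ge2$ commodities when every commodity has, on every edge, its own delay polynomial in the $k$ flows. For $\theta$-complete polynomials with coefficients in $[1,a]$ and at most $N$ terms, they placed the worst-case non-atomic price of anarchy between $a(k-1)^{\theta-1}$ and $(akN+1)^{\theta+1}$.

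We show that this price of anarchy is an explicit function of the best constant in a H\"older-type inequality on a single edge. If $\theta\ge2$, the number of terms is unrestricted, and either $k\ge128$ or $a\ge4(\theta+1)$, it is exactly
\[
a^{\theta+1}\max_{1\le m<k}\ \frac{(k-m)^{\theta-1}}{m^{2\theta}}\binom{m+\theta-1}{\theta}^{\theta+1}.
\]
If each polynomial contains at most $L$ of the possible cross terms, it has order $a^{\theta+1}(k(L+1))^{\theta-1}$ for fixed $\theta\ge2$. Without cross terms we determine it for all $k$, $\theta$ and $a$. In particular, for affine delays it is $a^2$ when $a\ge\sqrt2$ and $4/(4-a^2)$ otherwise.

For atomic flows with convex decomposable $\theta$-complete delays and fixed $\theta$, we show that the worst-case price of anarchy has order $ak^{\theta-1}$. The previous upper bound was $O(a^{\theta+2}N^{\theta+1})$.
\end{abstract}

\section{Introduction}
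Cars and trucks that share a road neither cause the same congestion nor suffer equally from it. Packets of different priorities that share a link behave similarly. In such networks the delay on an edge depends on the vector of flows of the different traffic types, and it also depends on the type that experiences it. These delays are called \emph{heterogeneous}. They are \emph{decomposable} in the special case where all types experience the same delay. When users choose their own routes, the loss of efficiency is measured by the \emph{price of anarchy} (PoA): the total delay of the worst Nash equilibrium divided by the least possible total delay.

Kapoor and Shin \cite{KS} showed that the PoA is unbounded for arbitrary heterogeneous polynomials. They identified a class, the $\theta$-complete polynomials, for which it is bounded independently of the network and the demands. Their bounds involve the degree $\theta$, the number $k$ of commodities, the range $[1,a]$ of the coefficients and the number $N$ of terms. For heterogeneous delays the upper and lower bounds differ in the exponents of all of $a$, $k$ and $N$. Even in the affine case they leave a gap between $a$ and roughly $k^4a^2$.

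We determine the correct exponents, and in the cases described below the exact value. We also determine the order of the atomic PoA for convex decomposable delays of fixed degree.

\paragraph{Previous Work:}
For delays that depend only on the aggregate flow, the non-atomic PoA was determined by Roughgarden and Tardos \cite{RT} and by Roughgarden \cite{R03}. The atomic PoA for polynomials was bounded by Awerbuch, Azar and Epstein \cite{AAE} and determined by Aland et al.\ \cite{ADGMS}.

Multi-class traffic models go back to Dafermos \cite{D72}. Chau and Sim \cite{CS} and Perakis \cite{Per} bounded the PoA of non-separable delays under positive semidefiniteness assumptions on the Jacobian. Farokhi et al.\ \cite{FKBJ} treated two types with affine delays and a convex potential. Such assumptions fail for $\theta$-complete polynomials in general. Gairing, Monien and Tiemann \cite{GMT} studied player-specific affine functions of the aggregate flow. For mixed-autonomy traffic, Lazar, Coogan and Pedarsani \cite{LCP} gave bounds for two vehicle types that experience a common delay. Lazar and Pedarsani \cite{LP} extended the affine case to any number of types, obtaining $4/(4-a)$ for $a\le3$ and $4a/3$ for $a>3$. For heterogeneous $\theta$-complete delays we know of no improvement on \cite{KS}, which is the closest work to ours.

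Several of our tools are standard. Summing a single-edge inequality against the equilibrium condition is the method of Correa, Schulz and Stier-Moses \cite{CSS} and of Roughgarden's smoothness framework \cite{R15}. The strategy of turning the extremal case of such an inequality into an instance also follows \cite{R15,BGR}. H\"older's inequality is used for PoA bounds in \cite{AAE,KS}. Affine bounds with two regimes, for other measures of asymmetry, appear in \cite{Per,GMT}. Our contribution lies in solving the single-edge problem for $\theta$-complete polynomials and in realizing its value in a network with only $k$ commodities.

\paragraph{Motivation}
Tight bounds show which features of differentiated service cause inefficiency. For non-atomic flows and fixed $\theta$, our results separate three effects. Letting types \emph{cause} different delays gives a PoA of order $ak^{\theta-1}$ \cite{KS}. Letting them also \emph{experience} different delays costs a further factor $a^\theta$. In the latter case, $L$ terms of interaction between types cost another factor $(L+1)^{\theta-1}$.

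\subsection{Model and Definitions}
An instance consists of a directed network $G=(V,E)$, possibly with parallel edges, and $k\ge2$ commodities. Commodity $i$ sends $r_i>0$ units from $s_i$ to $t_i$. A flow $f$ induces a vector $f(e)=(f_1(e),\dots,f_k(e))$ on each edge. Commodity $i$ experiences the delay $\Phi^i_e(f(e))$ on $e$, and delays add along paths. The social cost is
\[
C(f)=\sum_e\sum_i f_i(e)\,\Phi_e^i(f(e)).
\]
A \emph{non-atomic} flow may split each demand arbitrarily. It is a Nash equilibrium if every commodity uses only paths of least delay for that commodity. An \emph{atomic} flow sends each commodity along one path. It is a Nash equilibrium if no commodity can lower its delay by changing its path. In the atomic case we consider only instances that have an equilibrium.

Fix an integer $\theta\ge1$, a real $a\ge1$, and an integer $L$ with
\[
0\le L\le L_{\max}:=\binom{k+\theta-1}{\theta}-k .
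\]
A monomial of degree $\theta$ other than $x_1^\theta,\dots,x_k^\theta$ is a \emph{cross term}. A homogeneous polynomial of degree $\theta$ is an \emph{admissible form} if it contains every $x_j^\theta$ and at most $L$ cross terms, all with coefficients in $[1,a]$. The delays are \emph{$\theta$-complete} if
\[
\Phi_e^i(x)=p_e^i(x)+c_i(e),\qquad p^i_e\text{ admissible},\quad c_i(e)\ge0 .
\]
They are \emph{decomposable} if $\Phi^i_e$ does not depend on $i$. The number of terms is at most $N=k+L+1$. We write $\PoA(k,\theta,a,L)$ for the supremum of the PoA over all non-atomic instances with $\theta$-complete delays. Constants hidden in $O_\theta$ and $\Theta_\theta$ depend only on $\theta$.

Our $a$ and $N$ correspond to $a_{max}$ and $N_\Phi$ in \cite{KS}. That paper also takes demands to be integers, nonzero constants to lie in $[1,a]$, and delays to be convex. Our non-atomic upper bounds need none of these conditions. All our lower bounds use integer demands and constants in $\{0,1\}$, and those in Theorems~\ref{thm:full}, \ref{thm:L}, \ref{thm:pure} and \ref{thm:atomic} use delays that are convex on $\R^k_+$. These four theorems therefore hold unchanged under the conventions of \cite{KS}.

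For $x\in\R_+^k$, let $x_S$ be its restriction to a set $S$ of coordinates. Let $h_n(x)$ be the sum of all monomials of degree $n$, and put
\[
|x|=\sum_jx_j,\qquad \pi(x)=\sum_jx_j^\theta,\qquad B(x)=\bigl(|x|\,\pi(x)\bigr)^{1/(\theta+1)} .
\]
Every tuple $p=(p^1,\dots,p^k)$ of admissible forms satisfies
\begin{equation}\label{eq:basic}
\begin{gathered}
k^{1-\theta}|x|^\theta\le\pi(x)\le p^i(x)\le a\,h_\theta(x)\le a|x|^\theta,\\
\pi(x)\le B(x)^\theta,\qquad B(x)^{\theta+1}\le\ip{x}{p(x)} .
\end{gathered}
\end{equation}
We use two scalar inequalities repeatedly:
\begin{align}
(\theta+1)uv^\theta-\theta v^{\theta+1}&\le u^{\theta+1}&&\text{for }u,v\ge0,\label{eq:young}\\
(1+s/\omega)^{\theta+1}&\le1+s&&\text{for }\omega\ge2(\theta+1),\ 0\le s\le\omega/(\theta+1).\label{eq:exp}
\end{align}
The first is Young's inequality. The second follows from $\exp(w)\le1+2w$ on $[0,1]$, with $w=(\theta+1)s/\omega$.

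\subsection{Results}
\paragraph{Results for Non-atomic Network Flows:}
Table~\ref{tab:nonatomic} compares the following results with those of \cite{KS}.
\begin{itemize}
\item We define a single-edge quantity $\eta$, the \emph{H\"older bound}, and prove $\PoA(k,\theta,a,L)=\psi(\eta)$ for all parameters (Theorem~\ref{thm:char}). Here $\psi$ is explicit, and $\psi(\eta)=\eta$ for $\eta\ge\theta+1$. The value is approached even when all commodities share one source and one destination.

\item Our main result (Theorem~\ref{thm:full}) concerns $\theta\ge2$ and an unrestricted number of terms. Put
\begin{equation}\label{eq:Rstar}
\Lambda_m=m^{-2\theta}\binom{m+\theta-1}{\theta}^{\theta+1},\qquad
R^*=a^{\theta+1}\max_{1\le m<k}(k-m)^{\theta-1}\Lambda_m ,
\end{equation}
where $m$ ranges over integers. The worst-case PoA equals $R^*$ whenever $k\ge128$ or $a\ge4(\theta+1)$. For example, for quadratic delays and $k\to\infty$ it is asymptotic to $a^3k^3/54$, while the bound of \cite{KS} is asymptotic to $a^3k^9/8$.

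\item For $\theta\ge2$ and all $k,a,L$, the worst-case PoA is at most $a^{\theta+1}(kN)^{\theta-1}$, and its order is $\Theta_\theta(a^{\theta+1}(k(L+1))^{\theta-1})$ (Theorem~\ref{thm:L}).

\item For $L=0$ and all $k,\theta,a$, we express the worst-case PoA through a supremum over one real variable (Theorem~\ref{thm:pure}). It is $a^{\theta+1}(k-1)^{\theta-1}$ when $a\ge2(\theta+1)$, and it does not depend on $k$ when $\theta=1$.
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Heterogeneous delays & Upper bound in \cite{KS} & Worst-case PoA\\ \hline\hline
affine & $k^2N^2a^2+2$ & $a^2$ if $a\ge\sqrt2$, else $4/(4-a^2)$\\ \hline
no cross terms & $(akN+1)^{\theta+1}$ & $a^{\theta+1}(k-1)^{\theta-1}$ if $a\ge2(\theta+1)$\\ \hline
$\theta\ge2$, at most $L$ cross terms & $(akN+1)^{\theta+1}$ & $\Theta_\theta\bigl(a^{\theta+1}(k(L+1))^{\theta-1}\bigr)$\\ \hline
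$\theta\ge2$, unrestricted & $(akN+1)^{\theta+1}$ & $R^*$ if $k\ge128$ or $a\ge4(\theta+1)$\\ \hline
\end{tabular}
\caption{PoA for non-atomic flows. The lower bound in \cite{KS} is $a(k-1)^{\theta-1}$.}
\label{tab:nonatomic}
\end{table}

\paragraph{Results for Atomic Network Flows:}
For decomposable $\theta$-complete delays, \cite{KS} gives the bounds $\Omega(a)$ and $O(a^{\theta+2}N^{\theta+1})$, and the upper bound $a+2$ when $\theta=1$.
\begin{itemize}
\item If the delays are convex, as in the model of \cite{KS}, the worst-case PoA is $\Theta_\theta(ak^{\theta-1})$, whatever the number of terms (Theorem~\ref{thm:atomic}).
\item Without convexity, and for $\theta\ge2$, it is $O_\theta(ak^{\theta-1}+a^{(\theta+1)/2}L^{(\theta-1)/2})$ (Theorem~\ref{thm:nonconvex}). We do not prove a matching lower bound in this case.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:holder} reduces the non-atomic PoA to the H\"older bound. Sections~\ref{sec:full}--\ref{sec:pure} evaluate this bound with any number of cross terms, with at most $L$, and with none. Section~\ref{sec:atomic} treats atomic flows.

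\section{Part I: The Non-Atomic Case}
At equilibrium every commodity uses only shortest paths with respect to the current delays. This gives the usual variational inequality (see \cite[Lemma 2.1]{KS}).

\begin{lemma}\label{lem:vi}
If $f$ is a non-atomic Nash equilibrium and $\hat f$ is feasible, then
\[
C(f)\le\sum_e\sum_i\hat f_i(e)\,\Phi^i_e(f(e)).
\]
\end{lemma}

\subsection{The H\"older Bound for the Price of Anarchy}\label{sec:holder}
\begin{definition}[H\"older bound]
For a tuple $p=(p^1,\dots,p^k)$ of forms and nonzero $x,y\in\R^k_+$, let
\[
\rho(p,x,y)=\frac{\ip{y}{p(x)}^{\theta+1}}{\ip{x}{p(x)}^{\theta}\,\ip{y}{p(y)}},
\qquad \eta(p)=\sup_{x,y}\rho(p,x,y).
\]
The \emph{H\"older bound} $\eta(k,\theta,a,L)$ is the supremum of $\eta(p)$ over all tuples of admissible forms.
\end{definition}

The H\"older bound is finite by \eqref{eq:basic}, and taking $x=y$ shows that $\eta(p)\ge1$. It has a useful linear form. Put
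\[
F(x,y)=(\theta+1)\ip{y}{p(x)}-\theta\ip{x}{p(x)} .
\]
For $x\ne0$, homogeneity gives $\max_{\tau\ge0}F(\tau x,y)=\ip{y}{p(x)}^{\theta+1}/\ip{x}{p(x)}^\theta$. Hence, for $R>0$,
\begin{equation}\label{eq:linear}
\eta(p)\le R\quad\Longleftrightarrow\quad F(x,y)\le R\,\ip{y}{p(y)}\ \text{ for all }x,y\in\R^k_+ .
\end{equation}
Define
\[
\psi(R)=\begin{cases}
\left(1-\dfrac{\theta}{\theta+1}\Bigl(\dfrac{R}{\theta+1}\Bigr)^{1/\theta}\right)^{-1},&0<R<\theta+1,\\[2ex]
R,&R\ge\theta+1 .
\end{cases}
\]
This function is continuous and increasing, and $R\le\psi(R)\le\max\{R,\theta+1\}$. For $R<\theta+1$, the lower estimate is \eqref{eq:young} with $u=1$ and $v^\theta=R/(\theta+1)$.

\subsubsection{A Lower Bound on PoA}
Given $p,x,y$, we want a network whose main edges carry a multiple of $x$ at equilibrium and a multiple of $y$ in a second flow. The commodities experience different delays on these edges. We therefore let each commodity arrange the same edges into its own paths, with lengths chosen so that all these paths have delay $1$.

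\begin{lemma}\label{lem:network}
Let $p$ be a tuple of admissible forms with rational coefficients. Let $x,y\in\R^k_+$ be nonzero, with $x$ rational, and let $\varepsilon>0$. There is a non-atomic instance with PoA at least $\psi(\rho(p,x,y))-\varepsilon$. It has one source, one destination, integer demands and constants in $\{0,1\}$. Each of its forms is $\pi$ or some $p^j$ with the variables permuted.
\end{lemma}
\begin{proof}
For a positive integer $M$, put $q^j(z)=Mp^j(z)+2z_j^\theta$. As $M\to\infty$ we have $\rho(q,x,y)\to\rho(p,x,y)$. So it suffices to fix $M$ and approach $\psi(\rho)$, where $\rho=\rho(q,x,y)$. Scaling $x$ does not change $\rho$. We may thus assume that $x$ is integral and that all $b_j=q^j(x)$ are positive integers. Let $n$ be a common multiple of the $b_j$, and put
\[
r=\ip{x}{q(x)},\qquad D=\ip{y}{q(x)},\qquad Q=\ip{y}{q(y)} .
\]
Every commodity has the integer demand $r$, from $s$ to $t$.

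\emph{The network.} There are $k$ blocks, each consisting of $n^{\theta+1}$ \emph{gadgets}. The gadgets are vertex-disjoint directed paths of $M$ edges. In block $l$, commodity $i$ has the \emph{role} $j\equiv i+l\pmod k$. So each role occurs once in each block, and each commodity has each role once. On a gadget edge the commodity with role $j$ has delay $p^j(z)$, where $z$ is the flow vector indexed by roles.

In every block, the commodity with role $j$ partitions the gadgets into $nb_j$ groups of $n^\theta/b_j$ gadgets. Each group is joined into an $s$--$t$ path, called a \emph{chain} of this commodity, as follows. Every gadget in the group receives a new entering edge and a new leaving edge, called \emph{connectors}. The extended gadgets are then concatenated at new vertices, starting at $s$ and ending at $t$. A connector has delay $\pi$ for the commodity that owns the chain and $\pi+1$ for all others. Finally, for each commodity we add $H$ parallel \emph{bypass} edges from $s$ to $t$, with delay $\pi+1$ for everyone.

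\emph{The equilibrium.} Let each commodity send $x_j/n$ along each of its chains in the block where it has role $j$. It sends $\sum_jnb_jx_j/n=r$ units in total. Every gadget carries $x/n$. For role $j$, a gadget and its two connectors have delay $q^j(x/n)=b_j/n^\theta$. Thus every chain, used or not, has delay exactly $1$ for its owner. Every gadget has exactly one leaving connector of each commodity. So any other $s$--$t$ path uses a bypass edge or another commodity's connector, and has delay at least $1$. The flow is therefore an equilibrium, of cost $kr$.

\emph{A second flow.} Let $0\le\tau\le r/D$. Replace $x_j/n$ by $\tau y_j/n$ on all chains. This routes $\tau D$ units of each commodity. Spread the remaining $r-\tau D$ units evenly over its bypass edges. Each of the $kn^{\theta+1}$ gadgets, together with its connectors, costs $(\tau/n)^{\theta+1}Q$. As $H\to\infty$, the total cost tends to
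\[
k\bigl(\tau^{\theta+1}Q+r-\tau D\bigr).
\]
Recall that $\rho=D^{\theta+1}/(r^\theta Q)$. If $\rho\ge\theta+1$, take $\tau=r/D$, which gives $kr/\rho$. Otherwise take $\tau=(r/D)(\rho/(\theta+1))^{1/\theta}$. Then $\tau^\theta Q=D/(\theta+1)$, and the limit is $k(r-\frac{\theta}{\theta+1}\tau D)$. In both cases it equals $kr/\psi(\rho)$.
\end{proof}

\subsubsection{An Upper Bound on PoA}
\begin{lemma}\label{lem:upper}
If a non-atomic instance with $\theta$-complete delays has $\eta(p_e)\le R$ on every edge, then its PoA is at most $\psi(R)$.
\end{lemma}
\begin{proof}
Let $\tau=\max\{1,((\theta+1)/R)^{1/\theta}\}$. Applying \eqref{eq:linear} to $(x,\tau y)$ gives
\[
\ip{y}{p_e(x)}\le\mu\ip{x}{p_e(x)}+\lambda\ip{y}{p_e(y)},\qquad
\mu=\frac{\theta}{(\theta+1)\tau}<1,\quad \lambda=\frac{R\tau^\theta}{\theta+1}\ge1 .
\]
Since $\lambda\ge1$ and the constants are nonnegative, the same inequality holds with $\Phi_e$ in place of $p_e$. Take $x=f(e)$ and $y=\hat f(e)$, where $f$ is an equilibrium and $\hat f$ is optimal, and sum over the edges. Lemma~\ref{lem:vi} gives $C(f)\le\mu C(f)+\lambda C(\hat f)$. Finally, $\lambda/(1-\mu)=\psi(R)$.
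\end{proof}

Since $\rho$ is continuous, restricting $p$ and $x$ to be rational does not change its supremum. The two lemmas therefore give the following.

\begin{theorem}[H\"older Bound]\label{thm:char}
For all $k\ge2$, $\theta\ge1$, $a\ge1$ and $0\le L\le L_{\max}$,
\[
\PoA(k,\theta,a,L)=\psi\bigl(\eta(k,\theta,a,L)\bigr).
\]
The supremum is approached by instances with one source and one destination.
\end{theorem}

For later use, note that if $p^1=\dots=p^k$, then \eqref{eq:basic} gives
\begin{equation}\label{eq:dec}
\rho(p,x,y)=\frac{p^1(x)/|x|^\theta}{p^1(y)/|y|^\theta}\le ak^{\theta-1}.
\end{equation}
On decomposable delays the H\"older bound thus reduces to the Gamma bound of \cite{KS}. Lemma~\ref{lem:upper} then replaces the bound $(\theta+1)ak^{\theta-1}$ of \cite[Theorem 2.7]{KS} by $\psi(ak^{\theta-1})\le\max\{\theta+1,ak^{\theta-1}\}$.

\subsection{PoA for $k$-Commodity Non-atomic Networks: any number of cross terms}\label{sec:full}
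In this subsection $\theta\ge2$, and $\Lambda_m$ and $R^*$ are as in \eqref{eq:Rstar}.

\subsubsection{A Lower Bound on PoA}
Split the commodities into a set $S$ of size $m$ and a set $T$ of size $k-m$. We make $T$ as sensitive as possible to the flow of $S$:
\[
p^i(x)=\pi(x)\quad(i\in S),\qquad p^i(x)=a\,h_\theta(x_S)+\pi(x_T)\quad(i\in T).
\]
These forms are convex on $\R^k_+$. This follows from the known identity $\theta!\,h_\theta(x)=\mathbb E(\sum_j\xi_jx_j)^\theta$, where the $\xi_j$ are independent standard exponential variables (see \cite[Lemma 12]{Sra}). Let $x$ and $y$ be the indicator vectors of $S$ and $T$. Then
\[
\ip{y}{p(x)}=a(k-m)\binom{m+\theta-1}{\theta},\qquad \ip{x}{p(x)}=m^2,\qquad\ip{y}{p(y)}=(k-m)^2 .
\]
Apply Lemma~\ref{lem:network}, approximating $a$ from below by rationals if necessary, and use $\psi(\rho)\ge\rho$. This proves:

\begin{lemma}\label{lem:split}
If $1\le m<k$ and $L\ge\binom{m+\theta-1}{\theta}-m$, then $\PoA(k,\theta,a,L)\ge a^{\theta+1}(k-m)^{\theta-1}\Lambda_m$, even when the delays are required to be convex.
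\end{lemma}

\subsubsection{An Upper Bound on PoA}
To show that the best such split is optimal, we must rule out non-uniform vectors and overlapping supports. The first lemma deals with non-uniform vectors.

\begin{lemma}\label{lem:sym}
Every $x\in\R_+^m$ satisfies $h_\theta(x)\le\Lambda_m^{1/(\theta+1)}B(x)^\theta$.
\end{lemma}
\begin{proof}
By homogeneity assume $|x|=1$, and let $w=\pi(x)^{1/(\theta-1)}\in[1/m,1]$. The power mean inequality with weights $x_j$ gives $\sum_jx_j^l\le w^{l-1}$ for $1\le l\le\theta$. Consider the formal identity
\[
\sum_{n\ge0}h_n(x)z^n=\prod_j(1-x_jz)^{-1}=\exp\Bigl(\sum_{l\ge1}\frac{z^l}{l}\sum_jx_j^l\Bigr).
\]
It expresses $h_\theta$ as a polynomial with nonnegative coefficients in the first $\theta$ power sums. Hence
\[
h_\theta(x)\le[z^\theta]\exp\Bigl(\sum_{l\ge1}\frac{w^{l-1}z^l}{l}\Bigr)
=[z^\theta](1-wz)^{-1/w}=\frac1{\theta!}\prod_{j=0}^{\theta-1}(1+jw).
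\]
Since $B(x)^{\theta+1}=w^{\theta-1}$, we obtain
\[
\Bigl(\frac{h_\theta(x)}{B(x)^\theta}\Bigr)^{\theta+1}\le
\Gamma(w):=w^{-\theta(\theta-1)}\Bigl(\frac1{\theta!}\prod_{j=0}^{\theta-1}(1+jw)\Bigr)^{\theta+1}.
\]
The function $\log\Gamma$ is convex in $\log w$. So $\Gamma(w)$ is at most the larger of $\Gamma(1)=1$ and $\Gamma(1/m)=\Lambda_m$. Finally $\Lambda_m\ge1$, because the Bernoulli and Cauchy--Schwarz inequalities give
\[
\binom{m+\theta-1}{\theta}=\prod_{j=1}^\theta\Bigl(1+\frac{m-1}{j}\Bigr)
\ge m^{\sum_{j=1}^\theta1/j}\ge m^{2\theta/(\theta+1)}.\qedhere
\]
\end{proof}

The next lemma limits what can be gained by placing part of $x$ on $T$.

\begin{lemma}\label{lem:remove}
Let $S,T$ partition the coordinates. If $|x_S|>0$ and $\delta=|x_T|/|x_S|<1/\theta$, then $(1-\theta\delta)\,h_\theta(x)\le h_\theta(x_S)$.
\end{lemma}
\begin{proof}
Every monomial occurs at most $n$ times in the product $|x_S|\,h_{n-1}(x_S)$, so this product is at most $n\,h_n(x_S)$. Iterating gives $|x_S|^jh_{\theta-j}(x_S)\le\theta^jh_\theta(x_S)$. Also $h_j(x_T)\le|x_T|^j$. Therefore
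\[
h_\theta(x)=\sum_{j=0}^\theta h_j(x_T)\,h_{\theta-j}(x_S)\le h_\theta(x_S)\sum_{j\ge0}(\theta\delta)^j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:main}
Let $R_0=k^{\theta-1}(\theta+1)^{\theta+1}\max\{a,2^{\theta+1}\}$. Every tuple $p$ of admissible forms has $\eta(p)\le\max\{R^*,R_0\}$.
\end{lemma}
\begin{proof}
Let $R=\max\{R^*,R_0\}$, fix $x,y\in\R^k_+$, and write $F=F(x,y)$. By \eqref{eq:basic} and \eqref{eq:linear}, it suffices to prove $F\le R\,|y|\,\pi(y)$. Since $R\ge R_0$, we have
\begin{equation}\label{eq:crude}
R\,|y|\,\pi(y)\ge\max\{a,2^{\theta+1}\}\bigl((\theta+1)|y|\bigr)^{\theta+1}.
\end{equation}
Now $F=\sum_i((\theta+1)y_i-\theta x_i)\,p^i(x)$. Let $T$ be the set of $i$ with $(\theta+1)y_i>\theta x_i$, and let $S$ be its complement. If $T$ is empty, then $F\le0$. Otherwise put $u=(\theta+1)|y_T|$, so that $u>\theta|x_T|$. Use $p^i(x)\le ah_\theta(x)$ on $T$ and $p^i(x)\ge\pi(x_S)$ on $S$. This gives
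\begin{equation}\label{eq:ST}
F\le a\bigl(u-\theta|x_T|\bigr)h_\theta(x)+\bigl((\theta+1)|y_S|-\theta|x_S|\bigr)\pi(x_S),
\end{equation}
and the second summand is at most $0$.

\emph{Case 1: $|x_S|\le u$.} Here $h_\theta(x)\le(u+|x_T|)^\theta$. By the arithmetic--geometric mean inequality,
\[
F\le a\bigl(u-\theta|x_T|\bigr)\bigl(u+|x_T|\bigr)^\theta\le a\,u^{\theta+1}\le a\bigl((\theta+1)|y|\bigr)^{\theta+1}.
\]
The claim follows from \eqref{eq:crude}.

\emph{Case 2: $|x_S|>u$.} The size $m$ of $S$ now satisfies $1\le m<k$. With $\delta=|x_T|/|x_S|$ we have $\theta\delta<1$ and $u-\theta|x_T|\le u(1-\theta\delta)$. By Lemma~\ref{lem:remove}, the first summand of \eqref{eq:ST} is at most $a\,u\,h_\theta(x_S)$. Hence
\[
F\le(\theta+1)\bigl(a|y_T|\,h_\theta(x_S)+|y_S|\,\pi(x_S)\bigr)-\theta B(x_S)^{\theta+1}.
\]
Define $\omega>0$ by $\omega^{\theta+1}(k-m)^{\theta-1}=R$. From $R\ge R^*$ we get $\omega\ge a\Lambda_m^{1/(\theta+1)}$, and from $R\ge R_0$ we get $\omega\ge2(\theta+1)$. Lemma~\ref{lem:sym}, \eqref{eq:basic} and \eqref{eq:young} give
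\[
F\le(\theta+1)\bigl(\omega|y_T|+|y_S|\bigr)B(x_S)^\theta-\theta B(x_S)^{\theta+1}
\le\bigl(\omega|y_T|+|y_S|\bigr)^{\theta+1}.
\]
Let $s=|y_S|/|y_T|$. If $s\le\omega/(\theta+1)$, then \eqref{eq:exp} gives
\[
F\le\omega^{\theta+1}|y_T|^{\theta+1}(1+s)=R\,|y|\,\frac{|y_T|^\theta}{(k-m)^{\theta-1}}\le R\,|y|\,\pi(y_T)\le R\,|y|\,\pi(y).
\]
Otherwise $\omega|y_T|<(\theta+1)|y_S|$. Then $F\le((\theta+2)|y|)^{\theta+1}$, and \eqref{eq:crude} applies again.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:full}
For all $\theta\ge2$, $k\ge2$ and $a\ge1$ we have $R^*\le\PoA(k,\theta,a,L_{\max})\le\max\{R^*,R_0\}$. If $k\ge128$ or $a\ge4(\theta+1)$, then
\[
\PoA(k,\theta,a,L_{\max})=a^{\theta+1}\max_{1\le m<k}\ \frac{(k-m)^{\theta-1}}{m^{2\theta}}\binom{m+\theta-1}{\theta}^{\theta+1}.
\]
Both statements remain true if the delays are required to be convex.
\end{theorem}
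\begin{proof}
The lower bound is Lemma~\ref{lem:split}. The upper bound follows from Lemmas~\ref{lem:upper} and \ref{lem:main}, since $R_0\ge\theta+1$. It remains to check that $R^*\ge R_0$ in the two stated ranges.

Suppose $a\ge4(\theta+1)$. Taking $m=1$ gives $R^*\ge k^{\theta-1}\,2^{1-\theta}a^{\theta+1}$. This is at least $R_0$, because
\[
2^{1-\theta}a^{\theta+1}\ge(2\theta+2)^{\theta+1}\quad\text{and}\quad
2^{1-\theta}a^\theta\ge2^{\theta+1}(\theta+1)^\theta\ge(\theta+1)^{\theta+1}.
\]

Suppose $k\ge128$. Taking $m=64$ gives $R^*\ge a(k/2)^{\theta-1}\Lambda_{64}$, while $R_0\le ak^{\theta-1}(2\theta+2)^{\theta+1}$. So it suffices to show $\Lambda_{64}\ge2^{\theta-1}(2\theta+2)^{\theta+1}$. For $\theta=2$ this reads $65^3/512\ge432$, which is true. For $\theta\ge3$ we show the stronger inequality $\Lambda_{64}^{1/(\theta+1)}\ge4(\theta+1)$. For $\theta=3$ its left side is $45760/512>16$. For $\theta\ge4$ its left side is at least $\binom{\theta+63}{\theta}/64^2$. The ratio $\binom{\theta+63}{\theta}/(\theta+1)$ increases with $\theta$, and at $\theta=4$ it equals $153296>4\cdot64^2$.
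\end{proof}

For fixed $\theta\ge2$ and $k\to\infty$, the best split has $m\sim k\theta/(\theta+1)$, and
\[
\PoA(k,\theta,a,L_{\max})\sim\frac{\theta^{\theta(\theta-1)}}{(\theta+1)^{\theta^2-1}(\theta!)^{\theta+1}}\;a^{\theta+1}k^{\theta^2-1}.
\]
In the same regime, the bound of \cite[Theorem 2.9]{KS} has order $a^{\theta+1}k^{(\theta+1)^2}$.

\subsection{PoA for $k$-Commodity Non-atomic Networks: at most $L$ cross terms}\label{sec:L}
Let $\theta\ge2$, and put $\sigma=(\theta+1)/2$ and $\kappa=1-1/\sigma=(\theta-1)/(\theta+1)$. The Cauchy--Schwarz inequality gives $(\sum_jx_j^\sigma)^2\le|x|\,\pi(x)$. Summing over all monomials $x^\alpha$ of a given degree $n$, we get
\begin{equation}\label{eq:sigma}
\Bigl(\sum_{|\alpha|=n}(x^\alpha)^\sigma\Bigr)^{1/\sigma}\le\Bigl(\sum_jx_j^\sigma\Bigr)^{n/\sigma}\le B(x)^n .
\end{equation}

\begin{theorem}\label{thm:L}
Let $\theta\ge2$ and $c_\theta=2^{1-\theta}3^{-\theta(\theta-1)}(\theta!)^{-(\theta+1)}$. For all $k\ge2$, $a\ge1$ and $0\le L\le L_{\max}$,
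\[
c_\theta(L+1)^{\theta-1}\le\frac{\PoA(k,\theta,a,L)}{a^{\theta+1}k^{\theta-1}}
\le\min\bigl\{N^{\theta-1},\ 2^{\theta+1}(L+1)^{\theta-1}\bigr\}.
\]
This remains true if the delays are required to be convex.
\end{theorem}
\begin{proof}
For the lower bound, let $m$ be the largest integer in $[1,k/2]$ with $\binom{m+\theta-1}{\theta}-m\le L$. It exists because $m=1$ qualifies. If $m=\lfloor k/2\rfloor$, then $L+1\le k^\theta\le(3m)^\theta$. Otherwise maximality gives $L+1\le\binom{m+\theta}{\theta}\le(m+1)^\theta\le(3m)^\theta$. Since $\binom{m+\theta-1}{\theta}\ge m^\theta/\theta!$, Lemma~\ref{lem:split} yields
\[
\PoA(k,\theta,a,L)\ge a^{\theta+1}\Bigl(\frac k2\Bigr)^{\theta-1}\frac{m^{\theta(\theta-1)}}{(\theta!)^{\theta+1}}
\ge c_\theta\,a^{\theta+1}\bigl(k(L+1)\bigr)^{\theta-1}.
\]

For the upper bound, H\"older's inequality and \eqref{eq:sigma} show that any $\ell$ distinct monomials of degree $\theta$ have sum at most $\ell^\kappa B(x)^\theta$. Apply this either to all terms of $p^i$, or to its cross terms alone together with $\pi(x)\le B(x)^\theta$. We get
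\[
p^i(x)\le a\beta B(x)^\theta,\qquad\beta=\min\{N^\kappa,\,2(L+1)^\kappa\}.
\]
By \eqref{eq:basic},
\[
\rho(p,x,y)\le\frac{\bigl(a\beta\,|y|\,B(x)^\theta\bigr)^{\theta+1}}{B(x)^{\theta(\theta+1)}\,k^{1-\theta}|y|^{\theta+1}}
=a^{\theta+1}k^{\theta-1}\beta^{\theta+1}.
\]
The right side is at least $4^{\theta-1}\ge\theta+1$, so by Lemma~\ref{lem:upper} it bounds the PoA.
\end{proof}

\subsection{PoA for $k$-Commodity Non-atomic Networks: no cross terms, and the affine case}\label{sec:pure}
We now allow any $\theta\ge1$ and consider forms $p^i(x)=\sum_jA_{ij}x_j^\theta$. Here the exact value requires no condition on $k$ or $a$.

\begin{theorem}\label{thm:pure}
For all $k\ge2$, $\theta\ge1$ and $a\ge1$, we have $\PoA(k,\theta,a,0)=\psi(\eta_0)$, where
\begin{equation}\label{eq:eta0}
\eta_0=\sup_{s\ge0}\ \frac{(a+s)^{\theta+1}}{(a+s)s^\theta+(1+s)(k-1)^{1-\theta}} .
\end{equation}
If $a\ge2(\theta+1)$, then $\PoA(k,\theta,a,0)=a^{\theta+1}(k-1)^{\theta-1}$. For affine delays,
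\[
\PoA(k,1,a,0)=\begin{cases}4/(4-a^2),&1\le a\le\sqrt2,\\ a^2,&a\ge\sqrt2.\end{cases}
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:char}, the first claim amounts to $\eta(k,\theta,a,0)=\eta_0$. For the lower bound, let $A_{i1}=a$ for $i\ge2$, and let all other coefficients be $1$. For $x=(1,0,\dots,0)$ and $y=(s,\frac1{k-1},\dots,\frac1{k-1})$, the value $\rho(p,x,y)$ is the ratio in \eqref{eq:eta0}.

For the upper bound, fix $x,y\in\R^k_+$. We show that $F(x,y)-\eta_0\ip{y}{p(y)}\le0$. This expression is linear in $A$, and the coefficient of $A_{jj}$ is
\[
(\theta+1)y_jx_j^\theta-\theta x_j^{\theta+1}-\eta_0y_j^{\theta+1}.
\]
This is at most $0$ by \eqref{eq:young}, since $\eta_0\ge1$. We may therefore assume $A_{jj}=1$ for all $j$.

Put $u_j=\sum_iA_{ij}y_i$, and relabel the commodities so that $u_1$ is the largest. Then $\ip{y}{p(x)}=\sum_ju_jx_j^\theta\le u_1B(x)^\theta$. By \eqref{eq:basic} and \eqref{eq:young}, $F(x,y)\le u_1^{\theta+1}$. It remains to show that $u_1^{\theta+1}\le\eta_0\ip{y}{p(y)}$.

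If $y_2=\dots=y_k=0$, then $u_1=y_1$ and $\ip{y}{p(y)}=u_1^{\theta+1}$. Otherwise scale $y$ so that $y_2+\dots+y_k=1$, and put $s=y_1$. Then $u_1\le a+s$ and $u_j\ge1+s$ for all $j$. Consequently
\[
\frac{u_1^{\theta+1}}{\ip{y}{p(y)}}=\frac{u_1^{\theta+1}}{\sum_ju_jy_j^\theta}
\le\frac{u_1^{\theta+1}}{u_1s^\theta+(1+s)(k-1)^{1-\theta}}\le\eta_0,
\]
because the last fraction increases with $u_1$.

For the two special cases we show that the supremum is attained at $s=0$, where the ratio is $a^{\theta+1}(k-1)^{\theta-1}$. It suffices to verify
\[
(1+s/a)^{\theta+1}\le1+s+(a+s)s^\theta .
\]
For $\theta=1$, the right side is at least $(1+s)^2$. Now let $a\ge2(\theta+1)$. For $s\le a/(\theta+1)$ use \eqref{eq:exp}. For larger $s$ we have $s\ge2$ and $a\ge4$, so $1+s/a\le s$ and the left side is at most $s^{\theta+1}$. Evaluating $\psi$ gives the stated values.
\end{proof}

\section{Part II: PoA for Atomic Flows}\label{sec:atomic}
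We turn to atomic flows with decomposable $\theta$-complete delays.

\subsection{A Lower Bound on PoA}
The non-atomic example of \cite[Lemma 2.4]{KS} gains the factor $(k-1)^{\theta-1}$ by splitting each commodity, which an atomic flow cannot do. We instead let many light commodities take the place of one heavy commodity. Arranging players in levels of varying weight is a familiar device for weighted congestion games \cite{BGR}.

\begin{lemma}\label{lem:atomiclower}
For all $k\ge2$, $\theta\ge1$ and $a\ge1$, there is an atomic instance with PoA at least $a(k/4)^{\theta-1}/(6\cdot2^{\theta^2})$. It has integer demands and decomposable $\theta$-complete delays with no cross terms or constants.
\end{lemma}
\begin{proof}
Let $g=2^\theta$, and choose $J\ge0$ with $2^{J+1}\le k<2^{J+2}$. For $0\le j\le J$, level $j$ has $2^j$ commodities of demand $d_j$. Each of them owns a \emph{segment}, which is a path of $\ell_j$ edges. The parameters satisfy
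\[
d_{j+1}=g\,d_j/2^{j+1},\qquad \ell_{j+1}d_{j+1}^\theta=2^j\ell_jd_j^\theta .
\]
They are all integers if $d_0$ and $\ell_0$ are large powers of $2$. One further commodity, denoted $*$, has demand $d_0$ and a segment $Z_*$ of $\ell_0$ edges. Every edge in the segment of commodity $i$ has delay $ax_i^\theta+\sum_{l\ne i}x_l^\theta$. Concatenate the segments of level $j$ into a path $Z_j$. The paths $Z_*,Z_0,\dots,Z_J$ are vertex-disjoint.

The \emph{alternative} of a commodity of level $j+1$ is $Z_j$. The alternative of the commodity of level $0$ is $Z_*$, and that of $*$ is $Z_0$. Each commodity has a new source, with an edge to the start of its segment and an edge to the start of its alternative. It also has a new destination, with edges from the ends of these two paths. These private edges have delay $\pi$. Each commodity then has exactly two paths, and each of them contains two private edges. The remaining $k-2^{J+1}$ commodities have unit demand and one isolated private edge each, also with delay $\pi$.

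Suppose all commodities use their own segments. A commodity of level $j+1$ has delay $a\ell_{j+1}d_{j+1}^\theta$ on its segment. On its alternative it would have delay at least $a2^j\ell_jd_j^\theta$, which is the same number. For level $0$ and for $*$, both of these quantities are $a\ell_0d_0^\theta$. So this flow is an equilibrium. Put $W_j=2^j\ell_jd_j^{\theta+1}$. The recurrences give $W_j=g^jW_0$, so the equilibrium costs at least $aW_J=ag^JW_0$.

Now suppose all commodities use their alternatives. No commodity is on its own segment, so the coefficient $a$ plays no part. The path $Z_*$ costs $W_0$. The path $Z_0$ carries $*$ and, if $J\ge1$, level $1$. It costs at most
\[
(1+g)(1+2g^{\theta-1})W_0\le\tfrac92g^\theta W_0 .
\]
For $1\le j<J$, the path $Z_j$ carries level $j+1$ and costs
\[
2^j\ell_j\cdot2^{j+1}d_{j+1}\cdot2^{j+1}d_{j+1}^\theta=2^{j+1}g^\theta W_0 .
\]
If $J\ge1$, the path $Z_J$ is unused. The sum of these costs is at most $5\cdot2^Jg^\theta W_0$. The cost of the private edges does not depend on $\ell_0$, so for large $\ell_0$ the total is at most $6\cdot2^Jg^\theta W_0$. The PoA is therefore at least $a2^{(\theta-1)J}/(6\cdot2^{\theta^2})$, and $2^J>k/4$.
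\end{proof}

\subsection{An Upper Bound on PoA}
Let $f$ be an atomic equilibrium, let $\hat f$ be an optimal atomic flow, and put $z=C(f)/C(\hat f)\ge1$. If $\eta(p_e)\le R$ on every edge, H\"older's inequality over the edges gives
\begin{equation}\label{eq:sum}
\sum_e\ip{\hat f(e)}{p_e(f(e))}\le R^{\frac1{\theta+1}}\,C(f)^{\frac\theta{\theta+1}}\,C(\hat f)^{\frac1{\theta+1}} .
\end{equation}
We must also account for the flow that a deviating commodity adds to an edge. The following lemma does this for convex delays, decomposable or not. Let $\phi_\theta$ be the positive root of $v^{\theta+1}=(v+1)^\theta$. The number $\phi_\theta^{\theta+1}$ is the PoA of weighted games with aggregate polynomial delays \cite{ADGMS}.

\begin{lemma}\label{lem:convex}
Suppose that an atomic instance has $\theta$-complete delays that are convex on $\R^k_+$, and that $\eta(p_e)\le R$ on every edge. Then its PoA is at most $\phi_\theta^{\theta+1}R$.
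\end{lemma}
\begin{proof}
The function $(p_e^i)^{1/\theta}$ is the gauge of the convex set $\{x\in\R^k_+:p_e^i(x)\le1\}$, so it is subadditive on $\R^k_+$. If commodity $i$ moves to its optimal path, the flow vector on each edge is at most $f(e)+\hat f(e)$. Multiply the equilibrium condition of commodity $i$ by $r_i$ and sum over $i$. This gives
\[
C(f)\le\sum_e\sum_i\hat f_i(e)\Bigl[\bigl(p_e^i(f(e))^{1/\theta}+p^i_e(\hat f(e))^{1/\theta}\bigr)^\theta+\bigl(0+c_i(e)^{1/\theta}\bigr)^\theta\Bigr].
\]
By Minkowski's inequality,
\[
C(f)^{1/\theta}\le\Bigl(\sum_e\ip{\hat f(e)}{p_e(f(e))}\Bigr)^{1/\theta}+C(\hat f)^{1/\theta}.
\]
Write $z=Rv^{\theta+1}$ and apply \eqref{eq:sum}. We get $v^{(\theta+1)/\theta}\le v+R^{-1/\theta}\le v+1$, and hence $v\le\phi_\theta$.
\end{proof}

Together with \eqref{eq:dec} and Lemma~\ref{lem:atomiclower}, this settles the convex decomposable case for fixed $\theta$.

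\begin{theorem}\label{thm:atomic}
For all $k\ge2$, $\theta\ge1$, $a\ge1$ and $0\le L\le L_{\max}$, the worst-case PoA of atomic instances with convex decomposable $\theta$-complete delays lies between
\[
\frac{a(k/4)^{\theta-1}}{6\cdot2^{\theta^2}}\qquad\text{and}\qquad\phi_\theta^{\theta+1}\,ak^{\theta-1}.
\]
\end{theorem}

For fixed $\theta$, the bound of \cite[Theorem 3.5]{KS} can also be improved without convexity.

\begin{theorem}\label{thm:nonconvex}
Let $\theta\ge2$. Every atomic instance with decomposable $\theta$-complete delays has PoA at most
\[
\max\bigl\{4^{\theta+1}ak^{\theta-1},\ (2\theta a)^{(\theta+1)/2}L^{(\theta-1)/2}\bigr\}.
\]
\end{theorem}
\begin{proof}
As before, we sum the equilibrium conditions for deviations to the optimal paths, with weights $r_i$. Fix an edge $e$ with delay $p+c$, and let $x=f(e)$ and $y=\hat f(e)$. Consider a commodity $i$ with $y_i>0$. If $x_i>0$, its deviation leaves the flow on $e$ unchanged. If $x_i=0$, the delay increases by the value of the terms that contain variable $i$. Call these commodities \emph{new} on $e$.

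The constant $c$ and the pure powers of the new commodities contribute at most $|y|(p(y)+c)$ to the weighted sum. A cross term contributes to the increase for a new commodity $i$ only if $i$ is its only variable outside the support of $x$. So each cross term contributes for at most one $i$. Its weighted contribution is at most $a\,y_i^{n+1}x^\alpha$, where $1\le n\le\theta-1$ and $|\alpha|=\theta-n$. For fixed $n$ there are at most $L$ such pairs $(i,\alpha)$, and they are distinct. By H\"older's inequality and \eqref{eq:sigma}, they contribute at most
\[
aL^\kappa\Bigl(\sum_i(y_i^{n+1})^\sigma\sum_{|\alpha|=\theta-n}(x^\alpha)^\sigma\Bigr)^{1/\sigma}
\le aL^\kappa B(y)^{n+1}B(x)^{\theta-n}.
\]
By \eqref{eq:basic} and H\"older's inequality, the sum of the right side over all edges is at most $aL^\kappa z^{(\theta-n)/(\theta+1)}C(\hat f)$. The remaining part of the weighted sum is $|y|\,p(x)$ on each edge. Its total is bounded by \eqref{eq:sum} with $R=ak^{\theta-1}$. Since $z\ge1$ and $R\ge1$,
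\[
z\le R^{\frac1{\theta+1}}z^{\frac\theta{\theta+1}}+1+aL^\kappa\sum_{n=1}^{\theta-1}z^{\frac{\theta-n}{\theta+1}}
\le2R^{\frac1{\theta+1}}z^{\frac\theta{\theta+1}}+\theta aL^\kappa z^{\frac{\theta-1}{\theta+1}} .
\]
One of the last two summands is at least $z/2$. Solving for $z$ in each case gives the bound.
\end{proof}

\section{Conclusion}
The non-atomic price of anarchy of heterogeneous $\theta$-complete delays is determined by the H\"older bound. We found its order for every fixed degree. We found its exact value without cross terms, and with unrestricted cross terms when $k\ge128$ or $a\ge4(\theta+1)$. In the other cases Theorem~\ref{thm:char} still characterizes the value, but we have no general closed form. For atomic flows with decomposable delays, the sharp dependence on $\theta$ and the correct order without convexity remain open.

\end{document}
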